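# Accelerating Monotonic Loops via a Single Invariant

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Frohn and Giesl's theorem that accelerating an integer loop with a monotonic guard is safe and sound. Earlier proofs traverse the iterations of the loop three times, once for each part of the guard. Ours is a single forward induction whose step uses each monotonicity hypothesis once. Like the original proof, it needs two side conditions, which hold automatically if the update maps integers to integers and its closed form is also correct for zero iterations. The original statement leaves these conditions implicit, and we show that it is false if either is dropped.

## I. Introduction

Under-approximating loop acceleration adds a transition to a program that performs $k$ iterations of a loop at once. It is used to find deep counterexamples [6], to prove non-termination [1], and to infer lower runtime bounds [4]. The difficulty is to ensure that the guard holds in *every* skipped iteration. The main theorem of Frohn and Giesl [1, Thm. 7] achieves this for *monotonic* guards, which consist of three parts. Two parts are tested before the first iteration, and the third before the last one.

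The proofs that we know [1, 2, 3] handle these parts one after another. The first part is propagated forwards. Using that result, the second is propagated backwards. Using both results, the third is propagated forwards.

We avoid this decomposition by making the second part the *premise of an implication*. This reverses its direction, and we obtain one formula that is propagated forwards. After fixing notation in Sect. II, we contribute the following:

(a) In Sect. III, we prove the theorem by one induction and without auxiliary lemmas. Besides its stated hypotheses, we assume only two conditions that its original proof uses tacitly. They concern non-integer intermediate values and the case $k=1$.

(b) For integer-valued updates, Sect. III also shows that one induction suffices for any number of alternations between increasing and decreasing parts.

(c) In Sect. IV, we show that neither condition in (a) can be dropped. Both hold whenever the central claim of the original proof is true, so no case covered by that proof is lost.

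Sect. V concludes and compares our proof with the earlier ones. Complete proofs are given in the appendix.

## II. Preliminaries

We use the program model of [1]. A *transition* $\alpha$ is a rule $\mathsf f(\boldsymbol x)\to\mathsf g(\boldsymbol t)\ [\mathrm{guard}_\alpha]$. Here, $\boldsymbol x$ is a vector of distinct variables, $\boldsymbol t$ is a vector of arithmetic expressions, and $\mathrm{guard}_\alpha$ is a conjunction of inequations. Variables outside $\boldsymbol x$ may occur as well. The *update* of $\alpha$ is the substitution $\mathrm{up}_\alpha=\{\boldsymbol x\mapsto\boldsymbol t\}$. If $\mathsf f=\mathsf g$, then $\alpha$ is a *simple loop*. A *program* $\mathcal T$ consists of finitely many transitions.

A *state* assigns a number to every variable, and a *valuation* is a state with integer values. A *model* of a formula is a valuation that satisfies it, and a formula is *valid* if all valuations do.

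**Definition 1 (Evaluation).** *Configurations* are terms $\mathsf f(\boldsymbol n)$ with integer arguments. For configurations $s,s'$, we write $s\to_\alpha s'$ if $s=\mathsf f(\sigma(\boldsymbol x))$ and $s'=\mathsf g(\sigma(\boldsymbol t))$ for some model $\sigma$ of $\mathrm{guard}_\alpha$. An *evaluation* of $\mathcal T$ is a sequence of such steps with transitions from $\mathcal T$. We call $\mathcal T$ *well formed* if, for each of its transitions, $\sigma(\boldsymbol t)$ is an integer vector for all models $\sigma$ of the guard.

**Definition 2 (Safety and Soundness).** Let $\mathsf{start}$ and $\omega$ be distinguished function symbols. A configuration $\mathsf{start}(\boldsymbol n)$ *diverges* if it has an evaluation that is infinite or reaches $\omega$. A transformation $\mathcal T\mapsto\mathcal T'$ is *sound* if every $\mathsf{start}(\boldsymbol n)$ that diverges in $\mathcal T'$ also diverges in $\mathcal T$. It is *safe* if it maps well-formed programs to well-formed programs.

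The *orbit* of a valuation $\sigma$ under a simple loop $\alpha$ results from applying the update repeatedly while ignoring the guard. So $\sigma_0=\sigma$ and $\sigma_{n+1}(v)=\sigma_n(\mathrm{up}_\alpha(v))$ for all variables $v$. Each $\sigma_n$ agrees with $\sigma$ outside $\boldsymbol x$, and for quantifier-free $\varphi$ we have

$$\sigma_n\models\mathrm{up}_\alpha(\varphi)\iff\sigma_{n+1}\models\varphi. \tag{1}$$

**Example 3 (Orbit).** The following loop combines two examples from [2, Sect. 3.2]:

$$\mathsf f(x,y,z)\to\mathsf f(x+1,\;y-x,\;z+y)\quad[x\ge0\land y\ge0\land z\ge0].$$

The orbit of $(1,1,0)$ continues with $(2,0,1)$, $(3,-2,1)$, $(4,-5,-1)$. Only its first two steps are evaluation steps.

## III. Accelerating Monotonic Loops

We introduce our invariant in Sect. III-A and use it for Contribution (a) in Sect. III-B. Contribution (b) follows in Sect. III-C.

### A. Invariants

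**Definition 4 (Monotonicity [1]).** The guard $\varphi_{si}\land\varphi_{md}\land\varphi_{ci}$ of a simple loop $\alpha$ is *monotonic* if these implications are valid:

$$\varphi_{si}\implies\mathrm{up}_\alpha(\varphi_{si}) \tag{si}$$

$$\varphi_{si}\land\mathrm{up}_\alpha(\varphi_{md})\implies\varphi_{md} \tag{md}$$

$$\varphi_{si}\land\varphi_{md}\land\varphi_{ci}\implies\mathrm{up}_\alpha(\varphi_{ci}) \tag{ci}$$

The subscripts stand for *simple invariant*, *monotonically decreasing*, and *conditional invariant*. Of the three parts, only $\varphi_{si}$ is guaranteed to persist along an orbit. Our key observation is that the update also preserves

$$\boxed{\;\varphi_{si}\land(\varphi_{md}\implies\varphi_{ci})\;} \tag{2}$$

whether or not the guard holds. The first conjunct persists by (si). If $\varphi_{md}$ holds after the update, then it held before by (md). In that case, (2) shows that the whole guard held before, so (ci) yields $\varphi_{ci}$ afterwards.

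**Example 5 (Ex. 3 continued).** The guard is monotonic, where $\varphi_{si}$, $\varphi_{md}$, and $\varphi_{ci}$ are $x\ge0$, $y\ge0$, and $z\ge0$. The orbit in Ex. 3 eventually violates both $y\ge0$ and $z\ge0$, but it always satisfies $x\ge0\land(y\ge0\implies z\ge0)$.

### B. Loop Acceleration

Let $k$ be a fresh variable and let $\mathrm{dec}_k=\{k\mapsto k-1\}$. A substitution $\mu=\{\boldsymbol x\mapsto\boldsymbol c\}$ is a *closed form* for $\alpha$ if $\mu(\boldsymbol x)=\mathrm{up}_\alpha^k(\boldsymbol x)$ for all $k>0$. In other words, $\sigma(\boldsymbol c)=\sigma_{\sigma(k)}(\boldsymbol x)$ for all valuations with $\sigma(k)>0$. The following is [1, Thm. 7], with its two tacit conditions written out.

**Theorem 6 (Accelerate).** *Consider a well-formed program $\mathcal T$ and a simple loop $\alpha\in\mathcal T$ with left-hand side $\mathsf f(\boldsymbol x)$, monotonic guard $\varphi_{si}\land\varphi_{md}\land\varphi_{ci}$, and closed form $\mu$. Define*

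$$\overline\alpha=\boxed{\;\mathsf f(\boldsymbol x)\to\mathsf f(\mu(\boldsymbol x))\quad[\varphi_{ci}\land\varphi_{si}\land\mathrm{dec}_k(\mu(\varphi_{md}))\land k>0]\;}$$

*and assume that for every model $\sigma$ of $\mathrm{guard}_{\overline\alpha}$:*

- **(A)** *the implications (si), (md), and (ci) also hold in those states $\sigma_n$ with $n<\sigma(k)$ that have non-integer values;*
- **(B)** *if $\sigma(k)=1$, then $\sigma\models\varphi_{md}$.*

*Then $\mathcal T\mapsto\mathcal T\cup\{\overline\alpha\}$ is safe and sound.*

Condition (A) is vacuous if the update maps integers to integers. It also holds if the three implications are valid over the reals. Condition (B) holds if $\mu$ is correct for $k=0$, too. The proof in [1] uses (A) when it instantiates the implications along the orbit. It uses (B) when it identifies $\mathrm{dec}_k(\mu(\varphi_{md}))$ with $\mathrm{up}_\alpha^{k-1}(\varphi_{md})$.

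The proof of Thm. 6 adds one ingredient to (2). The property "the loop has actually *reached* this state of the orbit" behaves like $\varphi_{ci}$: it holds initially, and it persists whenever the guard holds. So we place it next to $\varphi_{ci}$ and obtain the invariant

$$\varphi_{si}\land(\varphi_{md}\implies\varphi_{ci}\land\mathit{reached}).$$

The conjuncts $\varphi_{ci}\land\varphi_{si}$ of the accelerated guard establish this invariant initially. The conjunct $\mathrm{dec}_k(\mu(\varphi_{md}))$ supplies its premise after $k-1$ updates. Thus, the loop reaches that state and can take its $k^{th}$ step.

**Example 7 (Ex. 3 finished).** Acceleration yields

$$\mathsf f(x,y,z)\to\mathsf f\!\left(x+k,\;\;y-kx-\tbinom k2,\;\;z+ky-\tbinom k2x-\tbinom k3\right)$$

with the guard $z\ge0\land x\ge0\land y-(k-1)x-\binom{k-1}2\ge0\land k>0$. The update is integer-valued and the closed form is correct for $k=0$, so (A) and (B) hold. At $(1,1,0)$, the guard admits exactly $k=1$ and $k=2$.

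### C. Handling Further Alternations

The calculus of [2, 3] also accelerates guards whose parts change direction more than twice. Our invariant extends to such guards by a simple rule: an increasing part is followed by "$\land$", and a decreasing part by "$\implies$". This reproves the following consequence of [2, Thms. 5, 7, 8], again with one induction.

**Theorem 8 (Alternation).** *Let $\alpha$ be a simple loop with left-hand side $\mathsf f(\boldsymbol x)$ whose update maps integers to integers. Let $\mathrm{guard}_\alpha=\chi_1\land\dots\land\chi_r$, where each $\chi_j$ is labeled increasing or decreasing and the corresponding implication is valid:*

$$\chi_1\land\dots\land\chi_{j-1}\land\chi_j\implies\mathrm{up}_\alpha(\chi_j) \tag{inc}$$

$$\chi_1\land\dots\land\chi_{j-1}\land\mathrm{up}_\alpha(\chi_j)\implies\chi_j \tag{dec}$$

*Let $\sigma$ be a valuation and $m>0$. If $\sigma$ satisfies all increasing parts and $\sigma_{m-1}$ satisfies all decreasing parts, then $\mathsf f(\sigma(\boldsymbol x))\to_\alpha^m\mathsf f(\sigma_m(\boldsymbol x))$.*

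## IV. Justifying the Side Conditions

We now turn to Contribution (c). Read literally, [1, Thm. 7] requires the closed form only for $k>0$ and the three implications only over the integers. In that reading it is false, for two independent reasons. Our counterexamples concern the statement only, not its implementation in LoAT.

### A. Leaving the Integers

Well-formedness does not restrict the update outside the guard. So an orbit may leave the integers and return later.

**Example 9 (Dropping (A)).** Consider the program

$$\begin{array}{rrll}
&\mathsf{start}(x,y)&\to\mathsf f(-3,3)\\
\alpha:&\mathsf f(x,y)&\to\mathsf f(x+\tfrac y2,\;y-1)&[x=0\land y=0]\\
&\mathsf f(x,y)&\to\mathsf f(x,y)&[y<0]
\end{array}$$

where each equation abbreviates two inequations. The program is well formed. It terminates, as $\mathsf f(-3,3)$ has no successor.

Let $\varphi_{md}=\mathrm{guard}_\alpha$ and $\varphi_{si}=\varphi_{ci}=\mathsf{true}$. Then (md) is valid, because its premise $x+\frac y2=0\land y-1=0$ has no integer solution. The closed form

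$$\mu=\{x\mapsto x+\tfrac{ky}2-\tfrac{k(k-1)}4,\;\;y\mapsto y-k\}$$

is correct for all $k\ge0$, so (B) holds. The orbit of $(-3,3)$ continues with $(-\frac32,2)$, $(-\frac12,1)$, $(0,0)$, $(0,-1)$. So $k=4$ gives $\mathsf f(-3,3)\to_{\overline\alpha}\mathsf f(0,-1)$, and the accelerated program diverges.

### B. Iterating Only Once

For $k=1$, the accelerated guard evaluates the closed form at $0$, where it may be wrong.

**Example 10 (Dropping (B)).** Consider the program

$$\begin{array}{rrll}
&\mathsf{start}(x,y)&\to\mathsf f(1,0)\\
\alpha:&\mathsf f(x,y)&\to\mathsf f(x-1,\;x-1)&[y\ge x-1\land y>0]\\
&\mathsf f(x,y)&\to\mathsf f(x,y)&[x\le0]
\end{array}$$

It terminates, as $\mathsf f(1,0)$ has no successor. The guard of $\alpha$ is monotonic, where $\varphi_{si}$ is $y\ge x-1$, $\varphi_{md}$ is $y>0$, and $\varphi_{ci}$ is $\mathsf{true}$. All updates are integer-valued, so the program is well formed and (A) holds.

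With the closed form $\mu=\{x\mapsto x-k,\;y\mapsto x-k\}$, the accelerated guard is $y\ge x-1\land x-k+1>0\land k>0$. So $k=1$ gives $\mathsf f(1,0)\to_{\overline\alpha}\mathsf f(0,0)$, and the accelerated program diverges.

This defect is easy to repair. If $\varphi_{md}$ is conjoined to $\mathrm{guard}_{\overline\alpha}$, then (B) holds for every closed form and our proof applies unchanged.

### C. Retaining the Full Strength

The central claim of the proof in [1] is that for every model $\sigma$ of $\mathrm{guard}_{\overline\alpha}$, the states $\sigma_0,\dots,\sigma_{\sigma(k)-1}$ satisfy $\mathrm{guard}_\alpha$. Whenever this claim is true, well-formedness shows successively that all these states are valuations, so (A) is vacuous. Moreover, $\sigma_0\models\varphi_{md}$, so (B) holds. Hence, Thm. 6 applies to every instance where that claim is true.

## V. Conclusion and Related Work

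### A. Conclusion

Under the two conditions that its original proof relies on, the acceleration theorem of [1] follows from a single invariant. The same induction shows that the guard holds, that all intermediate values are integers, and that the evaluation exists. Without these conditions, the theorem fails.

### B. Related Work

Testing a decreasing guard only before the last iteration is due to Kroening, Lewis, and Weissenbacher [6]. Their technique is the case $\varphi_{si}=\varphi_{ci}=\mathsf{true}$. The three-part guards, the accelerated transition, and the final step from simulation to soundness and safety are due to Frohn and Giesl [1].

A second proof was given by Frohn [2, Thm. 3] and by Frohn and Fuhs [3, Thm. 3]. They derive the result from a modular calculus, which is also used in later work [4, 5]. They assume integer-valued updates and closed forms that are correct for all $k\ge0$, so (A) and (B) hold in their setting. The proofs compare as follows.

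| Proof | Inductions over the iterations | Further ingredients |
|---|---|---|
| [1] | three: forwards (left implicit), backwards, forwards | none |
| [2, 3] | two, applied three times in total | the calculus, its correctness, a derivation in it |
| Thm. 6 | one, forwards | none |

All three proofs are elementary, and the calculus supports techniques that we do not consider, such as metering functions. What we save is the backward pass and the separate intermediate result for each part of the guard.

The papers [2, 3] also state a converse, called *exactness*. In their setting it is immediate: if $\sigma(k)>0$ and $\sigma_0,\dots,\sigma_{\sigma(k)-1}$ satisfy $\mathrm{guard}_\alpha$, then the first and the last of these states yield $\sigma\models\mathrm{guard}_{\overline\alpha}$.

Invariants that contain implications are standard in program verification. In particular, $\neg\varphi_{md}$ marks an irreversible change of phase along the orbit, similar to the *splitter predicates* of Sharma et al. [7]. They split loops into phases in order to avoid disjunctive invariants, whereas we use such an invariant to avoid splitting the proof. We are not aware of an earlier use of (2) to justify acceleration.

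## References

[1] F. Frohn and J. Giesl. Proving non-termination via loop acceleration. *FMCAD*, 2019. arXiv:1905.11187.

[2] F. Frohn. A calculus for modular loop acceleration. *TACAS*, 2020. We refer to the version with proofs, arXiv:2001.01516.

[3] F. Frohn and C. Fuhs. A calculus for modular loop acceleration and non-termination proofs. *International Journal on Software Tools for Technology Transfer*, 2022. arXiv:2111.13952.

[4] F. Frohn and J. Giesl. Proving non-termination and lower runtime bounds with LoAT (system description). *IJCAR*, 2022. arXiv:2202.04546.

[5] F. Frohn and J. Giesl. Accelerating loops with arrays. arXiv:2605.19499, 2026.

[6] D. Kroening, M. Lewis, and G. Weissenbacher. Under-approximating loops in C programs for fast counterexample detection. *Formal Methods in System Design* 47(1):75–92, 2015.

[7] R. Sharma, I. Dillig, T. Dillig, and A. Aiken. Simplifying loop invariant generation using splitter predicates. *CAV*, 2011.

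## Appendix: Proofs

### Proof of Thm. 6

Fix a model $\sigma$ of $\mathrm{guard}_{\overline\alpha}$, and let $m=\sigma(k)\ge1$ and $s_n=\mathsf f(\sigma_n(\boldsymbol x))$. Let $S_n$, $M_n$, and $C_n$ say that $\sigma_n$ satisfies $\varphi_{si}$, $\varphi_{md}$, and $\varphi_{ci}$, respectively. Let $R_n$ say that $s_0\to_\alpha^n s_n$. In particular, $R_n$ implies that $\sigma_n$ is a valuation. So by Def. 1 and well-formedness,

$$S_n\land M_n\land C_n\land R_n\implies R_{n+1}. \tag{3}$$

We prove

$$S_n\land(M_n\implies C_n\land R_n) \tag{4}$$

for all $0\le n<m$ by induction. For $n=0$, the guard of $\overline\alpha$ gives $S_0$ and $C_0$, and $R_0$ is trivial.

Now assume (4) for $n$. By monotonicity and (A), the implications of Def. 4 hold in $\sigma_n$, and we read them via (1). From $S_n$, (si) gives $S_{n+1}$. Suppose $M_{n+1}$. Then (md) gives $M_n$, so (4) gives $C_n$ and $R_n$. Hence, (ci) gives $C_{n+1}$ and (3) gives $R_{n+1}$. This completes the induction.

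Next, $M_{m-1}$ holds. For $m=1$, this is (B). For $m>1$, it is the conjunct $\mathrm{dec}_k(\mu(\varphi_{md}))$ of the guard, since $k$ is fresh and $\mu$ is correct for $m-1>0$ iterations. Thus, (4) and (3) for $n=m-1$ yield $R_m$, i.e.,

$$\mathsf f(\sigma(\boldsymbol x))\to_\alpha^m s_m=\mathsf f(\sigma(\mu(\boldsymbol x))).$$

In particular, $\mathsf f(\sigma(\mu(\boldsymbol x)))$ is a configuration, which proves safety. Moreover, each $\overline\alpha$-step can be replaced by $m\ge1$ steps with $\alpha$ between the same configurations. This replacement preserves the end points of finite evaluations and keeps infinite evaluations infinite, which proves soundness. ∎

### Proof of Thm. 8

Define $s_n$ and $R_n$ as above. All $\sigma_n$ are valuations, so $R_n$ and $\sigma_n\models\mathrm{guard}_\alpha$ imply $R_{n+1}$. Let $I_n$ be the statement

$$\chi_1\circ_1(\chi_2\circ_2(\cdots(\chi_r\circ_r R_n)\cdots))$$

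with each $\chi_j$ evaluated in $\sigma_n$, where $\circ_j$ is "$\land$" for increasing and "$\implies$" for decreasing $\chi_j$. If $\sigma_n$ violates no part of the guard, then $I_n$ is equivalent to $R_n$. Otherwise, $I_n$ holds iff the first violated part is decreasing.

We prove $I_n$ by induction. We have $I_0$, since $R_0$ holds and $\sigma_0$ violates no increasing part. Now assume $I_n$. If both $\sigma_n$ and $\sigma_{n+1}$ satisfy the guard, then we get $R_n$, hence $R_{n+1}$, hence $I_{n+1}$.

Otherwise, let $j$ be minimal such that $\chi_j$ fails in $\sigma_n$ or in $\sigma_{n+1}$. If $\chi_j$ were increasing, then it would hold in $\sigma_n$ by $I_n$, and thus in $\sigma_{n+1}$ by (inc). So $\chi_j$ is decreasing. If it held in $\sigma_{n+1}$, then it would also hold in $\sigma_n$ by (dec). So $\chi_j$ is the first part violated by $\sigma_{n+1}$, and $I_{n+1}$ follows.

Finally, $\sigma_{m-1}$ violates no decreasing part. By $I_{m-1}$, it therefore satisfies the whole guard and $R_{m-1}$ holds. This gives $R_m$. ∎
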